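\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\def\ba{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\bc{\boldsymbol{c}}
\def\be{\boldsymbol{e}}
\def\bl{\boldsymbol{l}}
\def\bt{\boldsymbol{t}}
\def\bv{\boldsymbol{v}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bnu{\boldsymbol{\nu}}
\def\btheta{\boldsymbol{\theta}}
\def\bsigma{\boldsymbol{\sigma}}
\def\bzero{\mathbf{0}}
\def\bone{\mathbf{1}}
\def\calC{\mathcal{C}}
\def\calD{\mathcal{D}}
\def\calE{\mathcal{E}}
\def\calK{\mathcal{K}}
\def\calR{\mathcal{R}}
\def\calW{\mathcal{W}}
\def\eps{\varepsilon}
\def\KT{{}_KT}
\def\KPhi{{}_K\Phi}
\def\ress{\rho_{\rm ess}}
\DeclareMathOperator{\spr}{spr}
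\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Meromorphic continuation of potential matrices of two-dimensional quasi-birth-and-death type and the rate of convergence to stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T$ be a nonnegative matrix of two-dimensional quasi-birth-and-death (2d-QBD) type with finitely many phases, whose three induced matrices are irreducible and aperiodic. We find the largest disk to which the potential matrix $\sum_n z^nT^n$ extends meromorphically, both entry-wise and in every exponentially weighted $\ell^1$ norm. The radii are given by convex programs in at most three variables, and they depend only on the induced matrices. For an ergodic 2d-QBD process, this identifies the exponential rates of convergence to stationarity, entry-wise and in total variation, in the worst case over the states. Each rate is the reciprocal of the corresponding radius, unless one of a discrete set of poles gives a slower rate. The continuation can pass the barrier set by the essential spectral radius. In particular, on an open set of reflecting random walks, convergence is strictly faster than the rate in any geometric drift condition. When an axis has a larger spectral radius than the interior, the poles are finite in number and the entries of $T^n$ have complete asymptotic expansions.

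\smallskip
\textit{Keywords}: quasi-birth-and-death process, potential matrix, relaxation time, essential spectral radius, meromorphic continuation, matrix analytic method
\end{abstract}

\section{Introduction} \label{sec:intro}

The stationary tails of a two-dimensional quasi-birth-and-death process (2d-QBD process) are well understood, through the work of Ozawa \cite{Ozawa13,Ozawa22}, Miyazawa \cite{Miyazawa15} and Ozawa and Kobayashi \cite{Ozawa18}. Much less is known about how fast the process approaches its stationary distribution. If $P$ is the transition matrix, the answer lies in the behavior of $\sum_n z^nP^n$ for $|z|>1$. For positive $z$, this is the potential matrix of $zP$, a nonnegative matrix of 2d-QBD type. Ozawa \cite{Ozawa25} obtained the convergence domain of the occupation measure of such a matrix, assuming among other things that a potential matrix is finite and that three regions of the plane have a common point. For $z>1$, the series diverges and the regions may have no common point. We show that the potential matrix still exists as a meromorphic function of $z$, and we determine exactly how far it extends.

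We first describe the model. Let $S_0$ be a finite set of phases and $\mathbb{S}=\mathbb{Z}_+^2\times S_0$. A state is written $x=(\bx,j)$, where $\bx=(x_1,x_2)$ is its level. For $\alpha\subset\{1,2\}$ and $i_1,i_2\in\{-1,0,1\}$, let $A^\alpha_{i_1,i_2}$ be a nonnegative $S_0\times S_0$ matrix, equal to $O$ if $i_k=-1$ for some $k\notin\alpha$. The nonnegative matrix $T$ of 2d-QBD type has the blocks
\begin{equation} \label{eq:T}
T_{\bx,\by}=\begin{cases} A^{\alpha(\bx)}_{\by-\bx}, & \text{if } \by-\bx\in\{-1,0,1\}^2,\\ O, & \text{otherwise},\end{cases}
\qquad \alpha(\bx)=\{k;\ x_k>0\}.
\end{equation}
We call $\{x_2=0\}$ axis 1 and $\{x_1=0\}$ axis 2. The induced matrix $T^{\{1\}}$ has levels in $\mathbb{Z}\times\mathbb{Z}_+$, and it uses the blocks $A^{\{1\}}_{i_1,i_2}$ when $x_2=0$ and $A^{\{1,2\}}_{i_1,i_2}$ when $x_2>0$. The matrix $T^{\{2\}}$ is defined symmetrically. The matrix $T^{\{1,2\}}$ has levels in $\mathbb{Z}^2$ and uses $A^{\{1,2\}}_{i_1,i_2}$ everywhere. Our only standing assumption is the following.

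\begin{assumption} \label{as:irr}
Each of $T^{\{1\}}$, $T^{\{2\}}$ and $T^{\{1,2\}}$ is irreducible and aperiodic.
\end{assumption}

Put $A^\alpha_{*,*}(\zeta_1,\zeta_2)=\sum\zeta_1^{i_1}\zeta_2^{i_2}A^\alpha_{i_1,i_2}$. Let $\bar A^{\{1\}}_*(\zeta)$ be the matrix on $\mathbb{Z}_+\times S_0$ with blocks $\sum_k\zeta^kT^{\{1\}}_{(0,x_2),(k,y_2)}$, and define $\bar A^{\{2\}}_*(\zeta)$ symmetrically. With $\spr$ for the spectral radius and $\cp$ for the convergence parameter, set
\[
\chi(\btheta)=\spr A^{\{1,2\}}_{*,*}(e^{\theta_1},e^{\theta_2}),\qquad
\lambda_i(\theta_i)=\cp\bigl(\bar A^{\{i\}}_*(e^{\theta_i})\bigr)^{-1},\quad i=1,2.
\]
These functions are finite and log-convex, and by Assumption \ref{as:irr} they tend to infinity at infinity. Lemma \ref{le:G} expresses $\lambda_i$ through finite matrices. Let $\rho_{12}=\min\chi$ and $\rho_i=\min\lambda_i$. The quantities that govern the continuation are
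\begin{align}
&\rho_*=\max\{\rho_1,\rho_2\},\qquad R_*=1/\rho_*, \label{eq:rhostar}\\
&\rho(\btheta)=\max_{i=1,2}\ \min\bigl\{\max\{\chi(\ba),\lambda_i(\sigma)\};\ \ba\ge\btheta,\ \sigma\ge a_i\bigr\},\qquad \btheta\in\mathbb{R}^2. \label{eq:rhotheta}
\end{align}
The function $\rho$ is finite and convex, and $\rho(\btheta)\ge\rho_*$. Let $\ell^1(\btheta)$ be the space of row vectors $\bnu$ on $\mathbb{S}$ with $\|\bnu\|_{\btheta}=\sum_y|\nu(y)|e^{\langle\btheta,\by\rangle}<\infty$, and let
\[
\Phi(z)=\sum_{n=0}^\infty z^nT^n .
\]
Our main result (Theorems \ref{th:cont} and \ref{th:main}) is the following.
\begin{quote}\itshape
The largest disk about $0$ in which all entries of $\Phi$ are meromorphic has radius $1/\rho_*$. For every $\btheta\in\mathbb{R}^2$, the largest disk about $0$ in which all rows of $\Phi$ are meromorphic with values in $\ell^1(\btheta)$ has radius $1/\rho(\btheta)$.
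\end{quote}
If $\rho_*>\rho_{12}$, there are only finitely many poles, $R_*$ is a square-root branch point, and each entry of $T^n$ has a complete asymptotic expansion. We also extend the formula of \cite{Ozawa25} for the convergence domain to the continued matrix $\Phi(r)$, whose entries need not be positive, for all but countably many $r<R_*$ (Theorem \ref{th:domain}).

Now let $T=P$ be the transition matrix of an ergodic (irreducible, aperiodic and positive recurrent) 2d-QBD process with stationary distribution $\pi$. Let $\lambda_*$ be the largest value of $1/|z|$ over the poles $z\ne1$ of $\Phi$ in $|z|<R_*$, or $0$ if there is none. We obtain (Theorem \ref{th:rate})
\begin{align}
&\gamma:=\sup_{x,y}\ \limsup_{n\to\infty}|P^n(x,y)-\pi(y)|^{1/n}=\max\{\rho_*,\lambda_*\}, \label{eq:gamma}\\
&\gamma_{\rm TV}:=\sup_x\ \limsup_{n\to\infty}\|P^n(x,\cdot)-\pi\|_{\bzero}^{1/n}=\max\{\rho(\bzero),\lambda_*\}. \label{eq:gammaTV}
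\end{align}
The poles are among the singular points of an explicit Fredholm equation. We do not give them in closed form.

Formulas of this kind are usually sought with the essential spectral radius
\[
\ress=\inf_{K\text{ finite}}\ \sup_{x,y\notin K}\ \limsup_{n\to\infty}\KT^n(x,y)^{1/n}
\]
in the place of $\rho_*$, where $\KT$ is the restriction of $T$ to $\mathbb{S}\setminus K$. A drift condition $TV\le\lambda V$ outside a finite set, with $V>0$, forces $\lambda\ge\ress$. So arguments based on Lyapunov functions or on return times stop at $\ress$. In our model, $\ress=\rho_c$ (Proposition \ref{pr:ess}), where
\begin{equation} \label{eq:rhoc}
\begin{aligned}
&\rho_c=\max\{\rho_{1\to2},\rho_{2\to1}\},\\
&\rho_{1\to2}=\min\bigl\{\max\{\lambda_1(\sigma_1),\chi(\ba),\lambda_2(\sigma_2)\};\ a_1\le\sigma_1,\ a_2\ge\sigma_2\bigr\},
\end{aligned}
\end{equation}
and $\rho_{2\to1}$ is defined with both inequalities reversed. The number $\rho_{1\to2}$ accounts for the cycles that go out along axis 1, cross the interior and return along axis 2. Such cycles can dominate the return times to every finite set. Our result shows that they create no singularity of $\Phi$ other than poles. In Theorem \ref{th:example}, we exhibit an open set of ergodic reflecting random walks for which
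\[
\gamma<\gamma_{\rm TV}=\rho(\bzero)<\ress .
\]
In these examples, $\ress$ can be arbitrarily close to $1$ while $\gamma\le\sqrt3/2$.

We now mention related works. Blanc \cite{Blanc85} found the relaxation time of two exponential queues in series by solving a boundary value problem. For that method, which treats walks without phases, see \cite{FIM17}, and see Fayolle and Raschel \cite{FR12} for its use in locating the first singularity in $z$. Malyshev and Spieksma \cite{MS95} introduced a convergence rate that is insensitive to finite perturbations, and they related it to Lyapunov functions and large deviations. Ignatiouk-Robert \cite{IR06} expressed the essential spectral radius through closed paths of a sample path large deviation principle, and Ignatiouk-Robert and Tibi \cite{IRT12} estimated it for Jackson networks. The identity $\ress=\rho_c$ is a two-dimensional form of that idea, and we include it for comparison. Herv\'e and Ledoux \cite{HL14} obtained convergence rates on the half line from the essential spectral radius and the eigenvalues outside it. The relative positions of the regions in Section \ref{sec:regions} are close to those classified by Ignatiouk-Robert \cite{IR23} for walks without phases. As far as we know, the two radii and the rates \eqref{eq:gamma} and \eqref{eq:gammaTV} are new even for general reflecting random walks with a single phase.

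Our starting point is the pair of compensation equations of \cite{Ozawa22,Ozawa25}. In them, a pole of the generating function on one axis produces poles on the other, as in \cite{AWZ93,FIM17}. When $|z|$ grows, these poles move across the circles on which the equations are posed, and they can collide with zeros that must not become poles. The new step is to construct two scalar functions, holomorphic in $z$, that vanish at all the admissible poles. After multiplication by them, the equations take the form ``identity plus compact'' on one fixed space.

The paper proceeds as follows. Section \ref{sec:prelim} collects the tools. Section \ref{sec:cont} constructs the continuation, and Section \ref{sec:domain} identifies its convergence domain. Section \ref{sec:powers} shows that the radii cannot be increased and gives the expansions of $T^n$. Section \ref{sec:rate} treats convergence to stationarity, and Section \ref{sec:conclusion} is a concluding remark.

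\medskip
\textit{Notation for vectors, matrices and sets.}
Inequalities between vectors hold in each component, and $|\bx|=|x_1|+|x_2|$. For $S\subset\mathbb{R}^2$, $[S]^{ex}$ is the set of $\btheta$ such that $\btheta<\ba$ for some $\ba\in S$. The unit row vectors on $\mathbb{S}$ and $S_0$ are $\delta_x$ and $\be_j$, and $\adj$ denotes the adjugate. We write $\Delta_r=\{|z|<r\}$ and $A^\alpha_{*,i_2}(\zeta)=\sum_{i_1}\zeta^{i_1}A^\alpha_{i_1,i_2}$. For $t\in\mathbb{R}$, $\calW(t)$ is the Banach space of series $F(\zeta)=\sum_{k\ge0}F_k\zeta^k$ with row vector coefficients and $\sum_k|F_k|e^{tk}<\infty$. A matrix function is \emph{finitely meromorphic} if its entries are meromorphic, their poles lie in one discrete set, and at each point of this set the principal part has finitely many coefficients, all of finite rank. The weight of a path is the product of the entries along it. The constant $C$ may change from line to line. Every definition and statement for axis 1 has a counterpart for axis 2.

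\section{Preliminaries} \label{sec:prelim}

\subsection{G-matrix functions}

For $r>0$, define
\[
\Gamma_{12}(r)=\{\btheta;\ r\chi(\btheta)<1\},\qquad \Gamma_i(r)=\{\theta_i;\ r\lambda_i(\theta_i)<1\}.
\]
If $r\rho_{12}<1$, then $\Gamma_{12}(r)$ is a bounded open convex set with a smooth boundary. Its projection on the $i$th coordinate is denoted by $J_i(r)$. Its section at $\theta_1\in J_1(r)$ is $(\underline\eta_2(\theta_1),\bar\eta_2(\theta_1))$, and its section at $\theta_2\in J_2(r)$ is $(\underline\eta_1(\theta_2),\bar\eta_1(\theta_2))$. If $r\rho_i<1$, we write $\Gamma_i(r)=(\underline\theta_i(r),\bar\theta_i(r))$; the end points are continuous in $r$. We often omit the argument $r$.

Let $\bv_{\ba}>\bzero$ be the normalized right Perron--Frobenius vector of $A^{\{1,2\}}_{*,*}(e^{a_1},e^{a_2})$, and put $h_{\ba}(\bx,j)=e^{\langle\ba,\bx\rangle}[\bv_{\ba}]_j$. The \emph{$\ba$-twisted walk} is the Markov chain with transition probabilities $T^{\{1,2\}}(x,y)h_{\ba}(y)/(\chi(\ba)h_{\ba}(x))$. Its mean drift is $\nabla\log\chi(\ba)$; see Chapter XI of \cite{Asmussen03}. At its returns to a fixed phase, it is an ordinary random walk with finite variance. Hence a coordinate with zero drift is recurrent, and so is the whole walk if both drifts vanish. We also use the fact that, for an irreducible nonnegative matrix, $\cp^{-1}$ is the supremum of the spectral radii of the finite principal submatrices; see Chapter 6 of \cite{Seneta06}.

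Consider the paths of $T^{\{1,2\}}$ that start at $((0,1),j)$ and first reach the line $x_2=0$ at step $n$, in the state $((k,0),j')$. Let $[G_1(z,\zeta)]_{j,j'}$ be the sum of their weights multiplied by $z^n\zeta^k$, over all $n$ and $k$. This is the G-matrix function of \cite{Ozawa18} for the matrix $zT$. The first step gives
\begin{equation} \label{eq:quad}
G_1=z\bigl(A^{\{1,2\}}_{*,-1}(\zeta)+A^{\{1,2\}}_{*,0}(\zeta)G_1+A^{\{1,2\}}_{*,1}(\zeta)G_1^2\bigr).
\end{equation}
Put
\[
W_1(z,\zeta)=z\bigl(A^{\{1\}}_{*,0}(\zeta)+A^{\{1\}}_{*,1}(\zeta)G_1(z,\zeta)\bigr),\qquad M_1=I-W_1 .
\]
The matrix $W_1$ counts the first returns of $T^{\{1\}}$ to axis 1, and it is irreducible for positive arguments.

\begin{lemma} \label{le:G}
(i) If $r\chi(\ba)\le1$, then $G_1(r,e^{a_1})\bv_{\ba}\le e^{a_2}\bv_{\ba}$. Hence $\|G_1(z,\zeta)^l\|\le Ce^{a_2l}$ for $|z|\le r$ and $|\zeta|=e^{a_1}$. If $r\rho_{12}<1$, then $G_1$ is holomorphic near the set $\{|z|\le r,\ \log|\zeta|\in J_1(r)\}$, on which $\spr G_1\le\exp\underline\eta_2(\log|\zeta|)$.

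(ii) We have $\lambda_1(\theta_1)\ge\min_{a_2}\chi(\theta_1,a_2)$, so that $\rho_*\ge\rho_{12}$. Furthermore,
\[
\Gamma_1(r)=\{\theta_1\in J_1(r);\ \spr W_1(r,e^{\theta_1})<1\}.
\]
\end{lemma}

\begin{proof}
(i) Let $\tau$ be the first time at which the second coordinate of the $\ba$-twisted walk is below its initial value. Then
\begin{equation} \label{eq:Gv}
[G_1(r,e^{a_1})\bv_{\ba}]_j=e^{a_2}[\bv_{\ba}]_j\,\mathbb{E}_j\bigl[(r\chi(\ba))^\tau;\ \tau<\infty\bigr].
\end{equation}
The assertions follow, because the series has nonnegative coefficients and $r\chi(\ba)<1$ is an open condition.

(ii) At a minimizing $a_2$, the second coordinate of the twisted walk is recurrent. So the doubly infinite block tridiagonal matrix with blocks $A^{\{1,2\}}_{*,i_2}(e^{\theta_1})$ has convergence parameter $1/\chi(\theta_1,a_2)$. Its finite principal submatrices also occur in $\bar A^{\{1\}}_*(e^{\theta_1})$, which gives the inequality and $\Gamma_1\subset J_1$. For $\theta_1\in J_1$, the $(0,0)$ block of $\sum_nr^n\bar A^{\{1\}}_*(e^{\theta_1})^n$ is $\sum_nW_1(r,e^{\theta_1})^n$, and $W_1$ is continuous near $(r,e^{\theta_1})$. This gives the formula.
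\end{proof}

Fix a phase $j_0$. Let $c_{n,k}$ be the weight of the paths of $T^{\{1\}}$ from $((0,0),j_0)$ whose first return to axis 1 in phase $j_0$ occurs at step $n$ and level $(k,0)$. Put $\varphi(z,\zeta)=\sum c_{n,k}z^n\zeta^k$. For positive arguments, $\varphi<1$ if and only if $\spr W_1<1$.

\begin{lemma} \label{le:zero}
Suppose that $\sigma\in J_1(r)$ and $\spr W_1(r,e^\sigma)=1$. Near the set $\{|z|\le r,\ |\zeta|=e^\sigma\}$, the series $\varphi$ converges and $\det M_1$ is $1-\varphi$ times a holomorphic function without zeros. The only zero of $\det M_1$ on this set is $(r,e^\sigma)$. If $\bar\theta_1(r)\in J_1(r)$, the hypothesis holds for $\sigma=\bar\theta_1(r)$, and then $\partial_\zeta\varphi(r,e^\sigma)>0$.
\end{lemma}

\begin{proof}
Delete the row and column $j_0$ from $W_1$ to obtain $W'$. By irreducibility, $\spr W'<1$ near the set, and the Schur complement formula gives $\det M_1=(1-\varphi)\det(I-W')$. Thus $c_{n,k}r^ne^{\sigma k}$ is a probability distribution on $\mathbb{Z}^2$. The group generated by its support contains $(1,0)$, since $T^{\{1\}}$ is aperiodic. It contains a point $(n,1)$, since $T^{\{1\}}$ is irreducible. So the group is $\mathbb{Z}^2$, and $\varphi=1$ on the set only at $(r,e^\sigma)$. For the last assertion, use Lemma \ref{le:G} (ii) and note that $\varphi(r,e^\theta)$ is convex in $\theta$ and less than $1$ on $\Gamma_1(r)$.
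\end{proof}

\subsection{Compensation equations}

For a row vector $\bnu=(\bnu_{\by})$ on $\mathbb{S}$, define its \emph{axis functions} by
\[
f_1(\zeta)=\sum_{k\ge0}\bnu_{(k,0)}\zeta^k,\qquad f_2(\zeta)=\sum_{l\ge0}\bnu_{(0,l)}\zeta^l .
\]
Define the matrix functions
\[
B_1^0=z\sum_{i_1}\sum_{i_2\ge0}\bigl(A^\emptyset_{i_1,i_2}-A^{\{1\}}_{i_1,i_2}\bigr)\zeta^{i_1}G_1^{i_2},\qquad
B_1=z\sum_{i_1,i_2}\bigl(A^{\{2\}}_{i_1,i_2}-A^{\{1,2\}}_{i_1,i_2}\bigr)\zeta^{i_1}G_1^{i_2+1}.
\]
For a series $F=\sum F_l\zeta^l$ and a state $x=(\bx,j)$, put
\[
\calC_1F=F_0B_1^0+\sum_{l\ge1}F_lB_1G_1^{l-1},\qquad g_1=\zeta^{x_1}\be_jG_1^{x_2}.
\]
The next lemma is a version of the compensation equations of \cite{Ozawa25}.

\begin{lemma} \label{le:comp}
Let $|z|\le r$ and $\ba\in\Gamma_{12}(r)$. If $\bnu\in\ell^1(\ba)$ and $\bnu(I-zT)=\delta_x$, then
\begin{equation} \label{eq:comp}
f_1M_1=g_1+\calC_1f_2\ \text{ on }|\zeta|=e^{a_1},\qquad f_2M_2=g_2+\calC_2f_1\ \text{ on }|\zeta|=e^{a_2}.
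\end{equation}
\end{lemma}

\begin{proof}
Multiply $\bnu(I-zT)=\delta_x$ by the block column vector $H$ with $H_{\by}=\zeta^{y_1}G_1^{y_2}$. The sums converge absolutely by Lemma \ref{le:G}. By \eqref{eq:quad}, the block of $(I-zT)H$ is $O$ in the interior. It is $\zeta^kM_1$ at $(k,0)$ and $-B_1G_1^{l-1}$ at $(0,l)$, for $k,l\ge1$. At the origin, it is $M_1-B_1^0$.
\end{proof}

\begin{lemma} \label{le:axes}
There are row vectors $\check\bnu_x(z)$ and linear maps $\calR(z)$ with the following properties. For small $|z|$, the row $\delta_x\Phi(z)$ is given in terms of its axis functions by
\begin{equation} \label{eq:axes}
\delta_x\Phi(z)=\check\bnu_x(z)+\calR(z)(f_1,f_2).
\end{equation}
For every $\ba\in\Gamma_{12}(r)$, both $\check\bnu_x(z)\in\ell^1(\ba)$ and the bounded operator $\calR(z):\calW(a_1)\times\calW(a_2)\to\ell^1(\ba)$ are holomorphic near $|z|\le r$.
\end{lemma}

\begin{proof}
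Let $\check T$ be $T$ with the columns on the axes replaced by zeros, and put $\check\Phi=\sum z^n\check T^n$. We have $\check Th_{\ba}\le\chi(\ba)h_{\ba}$ in the interior and $\check Th_{\ba}\le Ch_{\ba}$ on the axes. Hence $\check T^n$ has norm at most $C\chi(\ba)^n$ on $\ell^1(\ba)$. Decompose the paths at their last visit to the axes. This gives \eqref{eq:axes}, where $\calR(z)$ multiplies the axis part of the row by $\check\Phi$, and $\check\bnu_x$ is $\delta_x\check\Phi$ for interior $x$ and zero otherwise. The value at the origin is read from $f_1$.
\end{proof}

\subsection{Duality and the positions of the regions} \label{sec:regions}

We use the duality between $T$ and $T^\top$ from \cite{Ozawa25}, in the following form. Merge the levels $\{2k,2k+1\}\times\{2l,2l+1\}$ into one level $(k,l)$ with $4|S_0|$ phases. Then $T^\top$ has exactly the form \eqref{eq:T} and satisfies Assumption \ref{as:irr}. Its functions are $\chi(-\btheta/2)$ and $\lambda_i(-\theta_i/2)$, because a convergence parameter is unchanged by transposition, by conjugation with a positive diagonal matrix, and by passage to an irreducible finite cover. In the original coordinates, each result for $T$ therefore holds for $T^\top$, with all regions reflected through the origin.

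Define
\begin{align*}
&\Omega(r)=\{\bt\in J_1\times J_2;\ \underline\eta_2(t_1)<t_2,\ \underline\eta_1(t_2)<t_1\},\\
&\Omega_R(r)=\{\bt\in J_1\times J_2;\ \bar\eta_2(t_1)>t_2,\ \bar\eta_1(t_2)>t_1\}.
\end{align*}
These sets are open and convex, they contain $\Gamma_{12}$, and duality exchanges them. Since $\Gamma_{12}$ has a smooth boundary, the corner $(\sup J_1,\sup J_2)$ is not in its closure. So $\Omega$ contains all points of $J_1\times J_2$ near this corner.

For $r<R_*$, put $\bar\btheta=(\bar\theta_1,\bar\theta_2)$, $\underline\btheta=(\underline\theta_1,\underline\theta_2)$ and
\[
\Gamma(r)=\{\ba\in\Gamma_{12};\ \ba<\bar\btheta\},\qquad
\calD_i(r)=[\{\ba\in\Gamma_{12};\ a_i<\bar\theta_i\}]^{ex}.
\]
Directly from \eqref{eq:rhotheta} and \eqref{eq:rhoc},
\begin{align}
&\calD(r):=\calD_1(r)\cap\calD_2(r)=\{\btheta;\ r\rho(\btheta)<1\}, \label{eq:D}\\
&r\rho_{1\to2}<1\iff\text{some $\ba\in\Gamma_{12}$ satisfies $a_1<\bar\theta_1$ and $a_2>\underline\theta_2$}. \label{eq:cycle}
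\end{align}
The set $\calD(r)$ is nonempty, and it is contained in $\{\btheta<\bar\btheta\}$.

\begin{lemma} \label{le:geom}
Let $r<R_*$.

(i) If $\Gamma\ne\emptyset$, then $\calD=[\Gamma]^{ex}$.

(ii) If $\Gamma=\emptyset$, then $\Gamma_1\times\Gamma_2\subset\Omega_R$.

(iii) If $r\rho_c<1$, then $\Gamma_1\times\Gamma_2$ meets $\Omega\cup\Omega_R$.
\end{lemma}

\begin{proof}
An open rectangle is contained in four open quadrants, one with its vertex at each corner. An open convex set that meets all four quadrants meets the rectangle, since a separating line would separate it from one of them.

(i) Clearly $[\Gamma]^{ex}\subset\calD$. For $\btheta\in\calD$, consider the rectangle $\{\btheta<\ba<\bar\btheta\}$. One of its quadrants meets $\Gamma_{12}$ because $\Gamma\ne\emptyset$, and the other three do because $\btheta\in\calD_1\cap\calD_2$.

(ii) If $\sigma_1\in\Gamma_1$, then $(\sigma_1,a_2)\in\Gamma_{12}$ for some $a_2$, and $\Gamma=\emptyset$ forces $a_2\ge\bar\theta_2$. The other inequality is symmetric.

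(iii) By (ii) and its dual, we may assume that $\Gamma_{12}$ meets both $\{\ba<\bar\btheta\}$ and $\{\ba>\underline\btheta\}$. By \eqref{eq:cycle}, it meets the other two quadrants of $\Gamma_1\times\Gamma_2$. Hence it meets this rectangle.
\end{proof}

\subsection{Taboo potential matrices}

For a finite set $K\subset\mathbb{S}$, let $\KPhi(z)=\sum z^n\,\KT^n$, extended by zero to the rows and columns in $K$. Put $\Psi=I_{\mathbb{S},K}+z\,\KPhi\,T_{\mathbb{S},K}$, where subscripts denote submatrices. Decomposing paths at their visits to $K$, we get, for small $|z|$,
\begin{equation} \label{eq:taboo}
\begin{aligned}
&\Phi=\KPhi+\Psi\,\Phi_{K,\mathbb{S}},\qquad \Psi=\Phi_{\mathbb{S},K}(\Phi_{K,K})^{-1},\\
&\Phi_{K,\mathbb{S}}=(I-zT_{K,\mathbb{S}}\Psi)^{-1}(I_{K,\mathbb{S}}+zT_{K,\mathbb{S}}\,\KPhi).
\end{aligned}
\end{equation}
Each entry of these products is a finite sum. So the identities persist under meromorphic continuation.

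\begin{lemma} \label{le:drift}
Let $\bsigma\in\Gamma_1(r)\times\Gamma_2(r)$. If $\bsigma\in\Omega(r)$, there are a finite $K$ and $r'>r$ such that $\KT^n(x,y)\le C_y(r')^{-n}e^{\langle\bsigma,\bx\rangle}$. If $\bsigma\in\Omega_R(r)$, the same holds with the bound $C_x(r')^{-n}e^{-\langle\bsigma,\by\rangle}$.
\end{lemma}

\begin{proof}
By duality, it suffices to prove the first assertion. Choose $r'>r$ for which the hypothesis still holds. Let $\bv>\bzero$ satisfy $W_1(r',e^{\sigma_1})\bv=w\bv$, where $w<1$, and put
\[
V_1(\bx,j)=e^{\sigma_1x_1}[G_1(r',e^{\sigma_1})^{x_2}\bv]_j .
\]
This function is positive, because $G_1$ has no zero row. It is at most $Ce^{\sigma_1x_1+a_2x_2}$ for some $a_2<\sigma_2$. We have $r'TV_1=V_1$ in the interior, and $r'TV_1=wV_1$ on axis 1 away from the origin. Define $V_2$ symmetrically. On axis 2, $TV_1=O(e^{a_2x_2})$ is negligible compared with $V_2$, and vice versa. So $V=V_1+V_2$ satisfies $r'TV\le V$ outside a finite set $K$. Hence $(r')^n\,\KT^n(x,y)\le V(x)/V(y)$.
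\end{proof}

\section{Meromorphic continuation} \label{sec:cont}

\subsection{Clearing the denominators}

Fix $r$ with $r\rho_{12}<1$. Let $Z\subset\mathbb{C}$ be a domain, and let $z=z(s)$ be a holomorphic map from $Z$ to $\Delta_r$ that vanishes at a point $s_0$. We first need only $Z=\Delta_r$ and $z=s$; a square root will appear in Section \ref{sec:powers}.

We use a scalar Wiener--Hopf factorization. Let $\psi(s,\zeta)$ be holomorphic for $s\in Z$ and $\log|\zeta|\in J_i$. Suppose that, for every $s$, it has no zero and has winding number zero on a circle $|\zeta|=e^\sigma$. Write $\log\psi=\sum_{k\in\mathbb{Z}}\psi_k(s)\zeta^k$ on this circle, and set
\[
[\psi]_\sigma=\exp\sum_{k\ge1}\psi_k(s)\zeta^k .
\]
The quotient $\psi/[\psi]_\sigma=\exp\sum_{k\le0}\psi_k\zeta^k$ is holomorphic and has no zero for $|\zeta|\ge e^\sigma$. Thus $[\psi]_\sigma$ extends holomorphically to $Z\times\{\log|\zeta|<\sup J_i\}$. It equals $1$ at $\zeta=0$, and its zeros are exactly those of $\psi$ outside the circle.

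\begin{proposition} \label{pr:fred}
Let $\bt\in\Gamma_{12}(r)$. For $i=1,2$, suppose that $d_i$ is holomorphic on $Z\times\{\log|\zeta|<\sup J_i\}$ and has the following properties.

(a) $d_i(s,0)=1$, and $d_i(s,\zeta)\ne0$ for $|\zeta|\le e^{t_i}$.

(b) For some $\tau_i\in J_i$, the quotient $d_i/\det M_i$ is holomorphic for $\tau_i<\log|\zeta|<\sup J_i$.

\noindent Then the germ of $\Phi(z(s))$ at $s_0$ has a finitely meromorphic extension to $Z$, whose rows are meromorphic with values in $\ell^1(\bt)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the multipliers.} Choose $\bt'\in\Omega$ with $t_i'>\max\{t_i,\tau_i\}$ for $i=1,2$. The segment from $\bt$ to $\bt'$ lies in $\Omega$. By compactness, there is $N\ge2$ such that every point $\ba$ of the segment satisfies
\begin{equation} \label{eq:stair}
\underline\eta_2(a_1)<a_2-(t_2'-t_2)/N,\qquad \underline\eta_1(a_2)<a_1-(t_1'-t_1)/N .
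\end{equation}
Put $\bt^{(n)}=\bt+n(\bt'-\bt)/N$ and $d_i^{(0)}=d_i$, and define recursively
\[
d_1^{(n+1)}=\bigl[\det d_2^{(n)}(s,G_1)\bigr]_{t_1},\qquad d_2^{(n+1)}=\bigl[\det d_1^{(n)}(s,G_2)\bigr]_{t_2}.
\]
The substitution of $G_1=G_1(z,\zeta)$ is possible for all $\log|\zeta|\in J_1$, by Lemma \ref{le:G}. On $|\zeta|=e^{t_1}$, we have $\spr G_1<e^{t_2}$. There the determinant equals $\exp\tr\log d_2^{(n)}(s,G_1)$, so it has no zero and has winding number zero. Thus all $d_i^{(n)}$ are well defined and satisfy (a).

We claim that, for $n\le N$, $d_i^{(n)}$ has no zero in $|\zeta|\le\exp t_i^{(n)}$. Assume this for some $n<N$. If $t_1\le\log|\zeta|\le t_1^{(n+1)}$, then \eqref{eq:stair} gives $\spr G_1<\exp t_2^{(n)}$. So $d_2^{(n)}(s,G_1)$ is invertible, and the claim follows by induction. Now set
\[
p_i=\prod_{n=0}^{N-1}d_i^{(n)},\qquad m_1=\frac{p_1}{\det M_1\,\det p_2(G_1)},
\]
where the argument $s$ is omitted. Then
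\begin{equation} \label{eq:m1}
m_1=\frac{d_1}{\det M_1}\cdot\frac1{d_1^{(N)}}\cdot\prod_{n=0}^{N-1}\frac{d_1^{(n+1)}}{\det d_2^{(n)}(G_1)} .
\end{equation}
By (b), the claim and the factorization, every factor in \eqref{eq:m1} is holomorphic near $Z\times\{|\zeta|=e^{t_1'}\}$. This holds even where $\det M_1$ or $\det p_2(G_1)$ vanishes.

\emph{Step 2: the operator.} For $F\in\calW(t_2')$, write $(F-F_0p_2)/\zeta=\sum_{l\ge0}\tilde F_l\zeta^l$. Let $P_+$ keep the nonnegative powers of a Laurent series on $|\zeta|=e^{t_1'}$. Define
\begin{align*}
&\calK_1F=P_+\Bigl[m_1\Bigl(\det p_2(G_1)\,F_0B_1^0+\sum_{l\ge0}\tilde F_lB_1G_1^l\adj p_2(G_1)\Bigr)\adj M_1\Bigr],\\
&\tilde g_1=P_+\bigl[m_1\det p_2(G_1)\,g_1\adj M_1\bigr].
\end{align*}
Let $s$ range over a compact subset of $Z$. Since $\bt'\in\Omega$, there is $\eps>0$ such that, for $|\log|\zeta|-t_1'|\le2\eps$, the function $m_1$ is holomorphic and $\|G_1^l\|\le Ce^{t_2'l}$. The expression in the first bracket is then holomorphic in $(s,\zeta)$ and bounded by $C\|F\|$. By Cauchy's estimates, $\calK_1(s)$ is a holomorphic family of bounded operators from $\calW(t_2')$ to $\calW(t_1'+\eps)$. The latter space is compactly embedded in $\calW(t_1')$. Hence
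\[
\calK(s)(F^{(1)},F^{(2)})=(\calK_1F^{(2)},\calK_2F^{(1)})
\]
defines a holomorphic family of compact operators on $\calW(t_1')\times\calW(t_2')$. We have $\calK(s_0)=0$, because $B_i^0$ and $B_i$ vanish at $z=0$. The analytic Fredholm theorem \cite[Section XI.8]{GGK90} states that, for such a family on a connected domain, invertibility of $I-\calK$ at one point implies that $(I-\calK)^{-1}$ is meromorphic, with principal parts of finite rank.

\emph{Step 3: identification.} For $s$ near $s_0$, the row $\delta_x\Phi(z)$ belongs to $\ell^1(\bt')$. Since $\bt'\in\Omega$, its axis functions satisfy \eqref{eq:comp} on the circles of radii $e^{t_1'}$ and $e^{t_2'}$. Put $F^{(i)}=p_if_i$. As $p_2$ is scalar and $p_2(0)=1$,
\[
\sum_{l\ge0}\tilde F^{(2)}_lB_1G_1^l=\Bigl(\sum_{l\ge1}\bnu_{(0,l)}B_1G_1^{l-1}\Bigr)p_2(G_1),\qquad \bnu=\delta_x\Phi(z).
\]
Therefore $\calK_1F^{(2)}=P_+[p_1(\calC_1f_2)M_1^{-1}]$ and $\tilde g_1=P_+[p_1g_1M_1^{-1}]$. By \eqref{eq:comp}, their sum is $F^{(1)}$. It follows that, near $s_0$,
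\begin{equation} \label{eq:fred}
(p_1f_1,\ p_2f_2)=(I-\calK(s))^{-1}(\tilde g_1,\tilde g_2).
\end{equation}
The right hand side is meromorphic on $Z$, and $p_i$ has no zero in $|\zeta|\le e^{t_i}$. So $f_i$ is meromorphic on $Z$ with values in $\calW(t_i)$. Since $\calK$ does not depend on $x$, Lemma \ref{le:axes} completes the proof.
\end{proof}

\subsection{Continuation of the potential matrix}

\begin{theorem} \label{th:cont}
The matrix $\Phi$ has a finitely meromorphic extension to $|z|<R_*$. For every $\btheta\in\mathbb{R}^2$, its rows are meromorphic with values in $\ell^1(\btheta)$ for $|z|<1/\rho(\btheta)$.
\end{theorem}

\begin{proof}
By \eqref{eq:D}, it suffices to prove both properties in $\Delta_r$, where $r<R_*$ and $\btheta\in\calD(r)$.

Suppose that $\Gamma(r)\ne\emptyset$. By Lemma \ref{le:geom} (i), there is $\bt\in\Gamma(r)$ with $\bt>\btheta$. Choose $\sigma_i\in\Gamma_i(r)$ with $\sigma_i>t_i$. For $|z|\le r$ and $|\zeta|=e^{\sigma_i}$, we have $\spr W_i<1$, so that $\det M_i=\exp(-\sum_{n\ge1}\tr W_i^n/n)$. Proposition \ref{pr:fred} now applies with $Z=\Delta_r$ and
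\begin{equation} \label{eq:di}
d_i=[\det M_i]_{\sigma_i}.
\end{equation}

Suppose that $\Gamma(r)=\emptyset$. Choose $\bsigma\in\Gamma_1\times\Gamma_2$ with $\bsigma>\btheta$. By Lemmas \ref{le:geom} (ii) and \ref{le:drift}, there is $K$ such that the rows of $\KPhi$ are holomorphic in $\Delta_r$ with values in $\ell^1(\btheta)$. The assertion follows from \eqref{eq:taboo}.
\end{proof}

From now on, $\Phi$ denotes the extension. It still satisfies $\Phi(z)(I-zT)=I$.

\section{Convergence domains} \label{sec:domain}

Let $r\in(0,R_*)$ not be a pole. Define $\calE(r)$ as the interior of the set of $\btheta$ for which every row of $\Phi(r)$ belongs to $\ell^1(\btheta)$. To identify it, we first bound the taboo weights from below.

We use the following consequence of Assumption \ref{as:irr}. Any two states in equal or adjacent levels of an induced matrix are joined by a path of bounded length. Hence, for a finite $K$, there is $L$ such that any $x$ and $y$ with $|\bx|,|\by|\ge L$ are joined outside $K$ by a path of $T$ of length at most $C(1+|\bx-\by|)$. We call it a \emph{connecting path}. Its weight is at least $e^{-C(1+|\bx-\by|)}$.

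\begin{lemma} \label{le:lower}
Let $r<R_*$, let $K$ be finite and let $\bc>\bzero$. If $|\bx|\ge L$ and $\by_n=n\bc+o(n)$, then
\[
\liminf_{n\to\infty}\frac1n\log\sup_{k\ge1}r^k\,\KT^k(x,y_n)\ge-\sup\{\langle\bc,\ba\rangle;\ \ba\in\Gamma_{12},\ a_1<\bar\theta_1\}.
\]
\end{lemma}

\begin{proof}
Let $\ba$ maximize $\langle\bc,\cdot\rangle$ on $\{r\chi\le1,\ a_1\le\bar\theta_1\}$, which has a strictly feasible point. There are Lagrange multipliers $\alpha,\beta\ge0$ with
\[
\bc=\alpha\nabla\log\chi(\ba)+(\beta,0).
\]
Since $c_2>0$, we have $\alpha>0$, $r\chi(\ba)=1$ and $\partial_2\chi(\ba)>0$. In particular, $a_1\in J_1$. Fix $\eps>0$.

If $\beta>0$, then $a_1=\bar\theta_1$. Give each first-return path counted by $c_{k,l}$ its weight times $r^ke^{a_1l}$. By Lemma \ref{le:zero}, this is a probability law with finite mean length and mean displacement $\mu>0$. Concatenate $\lfloor\beta n/\mu\rfloor$ independent such paths, starting at level $(\lfloor\eps n\rfloor,0)$. By the law of large numbers, with probability tending to one, the result has length at most $Cn$, stays in $x_1\ge\eps n/2$ and ends within $2\eps n$ of $(\beta n,0)$. There are polynomially many lengths and end points. So, for one choice of them, the corresponding entry of a power of $r\,\KT$ is at least $e^{-n(\beta a_1+C\eps)}$.

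Next run the $\ba$-twisted walk for $\lfloor\alpha n\rfloor$ steps, from a level at bounded distance from $n(\beta+\eps,\eps)$. With probability tending to one, it stays within $\eps n/2$ of its mean path, which ends near $n\bc+n(\eps,\eps)$. It then avoids $K$ and the axes. As before, we obtain an entry of a power of $r\,\KT$ that is at least $e^{-n(\langle\bc,\ba\rangle-\beta a_1+C\eps)}$.

Join $x$, these pieces and $y_n$ by connecting paths, and let $\eps\to0$.
\end{proof}

By Lemma \ref{le:geom} (i), the next theorem extends the formula $\calD=[\Gamma]^{ex}$ of \cite[Theorem 4.2]{Ozawa25}.

\begin{theorem} \label{th:domain}
For all $r\in(0,R_*)$ outside a countable set, $\calE(r)=\calD(r)$.
\end{theorem}

\begin{proof}
We exclude the poles of $\Phi$. Theorem \ref{th:cont} gives $\calD(r)\subset\calE(r)$, and we prove the converse.

\emph{Step 1: $r\rho_c<1$.} By Lemmas \ref{le:geom} (iii) and \ref{le:drift}, there is $K$ such that the series $\KPhi$ converges beyond $r$. By \eqref{eq:taboo}, each row of $\KPhi(r)$ is a finite linear combination of rows of $\Phi(r)$. Suppose that $\btheta\in\calE\setminus\calD_1$. Separation gives $\bc\ge\bzero$, $\bc\ne\bzero$, with
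\[
\langle\bc,\btheta\rangle\ge\sup\{\langle\bc,\ba\rangle;\ \ba\in\Gamma_{12},\ a_1<\bar\theta_1\}.
\]
Since $\calE$ is open and $\Gamma_{12}$ is bounded, we can perturb $\btheta$ and $\bc$ so that the inequality is strict and $\bc>\bzero$. Then Lemma \ref{le:lower} gives $e^{\langle\btheta,\by_n\rangle}\,\KPhi(r)(x,y_n)\to\infty$, a contradiction. Thus $\calE\subset\calD_1$, and likewise $\calE\subset\calD_2$.

\emph{Step 2: the regions when $r\rho_c\ge1$.} We may assume that $r_0=1/\rho_c<R_*$ and, by symmetry, that $\rho_c=\rho_{1\to2}$. Let $r_0\le r<R_*$. Since $\Gamma_2\subset J_2$, there is $\bb\in\Gamma_{12}$ with $b_2>\underline\theta_2$. By \eqref{eq:cycle} and the openness of $\Gamma_{12}$, we get
\[
b_1>\bar\theta_1,\qquad \bar\theta_1\in J_1,\qquad \bar\eta_2(\bar\theta_1)\le\underline\theta_2<\bar\eta_2(b_1).
\]
So the concave function $\bar\eta_2$ is strictly increasing up to $\bar\theta_1$, and
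\begin{equation} \label{eq:astar}
\calD(r)=\{\btheta<\ba^*\},\qquad \ba^*=(\bar\theta_1,\bar\eta_2(\bar\theta_1)).
\end{equation}
Moreover, there is $t_2<\bar\theta_2$ with $(\bar\theta_1,t_2)\in\Gamma_{12}$. This last property is open in $r$, so it holds on an interval $U=(r_1,R_*)$ with $r_1<r_0$.

\emph{Step 3: a pole on axis 1.} Let $r\in U$, and let $f_1,f_2$ be the axis functions of $\bnu=\delta_x\Phi(r)$. For $a_1$ slightly below $\bar\theta_1$, the point $(a_1,t_2)$ lies in $\Gamma\subset\calD$. Lemma \ref{le:comp} gives
\[
f_1=(g_1+\calC_1f_2)M_1^{-1}\quad\text{on }|\zeta|=e^{a_1}.
\]
Since $f_2\in\calW(t_2)$, the first factor is holomorphic on an annulus around $|\zeta|=e^{\bar\theta_1}$ that does not depend on $x$. By Lemma \ref{le:zero}, the only singularity of $M_1^{-1}$ near this circle is a simple pole at $e^{\bar\theta_1}$. Its residue is a nonzero multiple of $\bv\bl$, where $\bv$ and $\bl$ are the normalized right and left Perron--Frobenius vectors of $W_1(r,e^{\bar\theta_1})$. So the residue of $f_1$ is a nonzero multiple of $\kappa_x(r)\bl$, where
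\[
\kappa_x(r)=(g_1+\calC_1f_2)(e^{\bar\theta_1(r)})\,\bv .
\]
By the implicit function theorem, $\bar\theta_1(r)$ and $\bv$ are real analytic on $U$. By Theorem \ref{th:cont}, $\kappa_x$ is therefore meromorphic near $U$.

Suppose that $\kappa_x(r)=0$ for all $x$. Then Lemma \ref{le:axes} puts all rows of $\Phi(r)$ in $\ell^1((\bar\theta_1+\eps,t_2))$ for some $\eps>0$. For $r<r_0$, this contradicts Step 1. Hence there is $x$ such that $\kappa_x$ is not identically zero on $U$. Fix this $x$ and exclude the countably many zeros of $\kappa_x$. For the remaining $r\ge r_0$, the function $f_1$ has a pole at $e^{\bar\theta_1}$, and so $\calE\subset\{\theta_1<a_1^*\}$.

\emph{Step 4: the induced singularity on axis 2.} Let $\ba=(a_1,\bar\eta_2(a_1))$ with $a_1<\bar\theta_1$. Then $\ba\in\calD$ by \eqref{eq:astar}, and $(I-rT)h_{\ba}$ vanishes in the interior. Multiplying $\bnu(I-rT)=\delta_x$ by $h_{\ba}$, we get, as $\ba\to\ba^*$,
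\begin{equation} \label{eq:cascade}
\sum_{i=1}^2f_i(e^{a_i})\bigl(I-rA^{\{i\}}_{*,*}(e^{a_1},e^{a_2})\bigr)\bv_{\ba}=O(1).
\end{equation}
Since $\bl M_1(r,e^{a_1^*})=\bzero$,
\[
\bl\bigl(I-rA^{\{1\}}_{*,*}(e^{a_1^*},e^{a_2^*})\bigr)\bv_{\ba^*}
=r\,\bl A^{\{1\}}_{*,1}(e^{a_1^*})\bigl(G_1(r,e^{a_1^*})-e^{a_2^*}I\bigr)\bv_{\ba^*}.
\]
We claim that this number is negative. By irreducibility, $T^{\{1\}}$ has paths that leave axis 1 and reach any given height without returning. The $\ba^*$-twisted walk has positive vertical drift. So there is a phase $j$ with $[\bl A^{\{1\}}_{*,1}]_j>0$ and $\mathbb{P}_j(\tau=\infty)>0$, and \eqref{eq:Gv} proves the claim.

Thus the term $i=1$ in \eqref{eq:cascade} is unbounded. Hence $f_2(e^{a_2})$ is unbounded as $a_2\uparrow a_2^*$, and $\calE\subset\{\theta_2<a_2^*\}$. With Step 3 and \eqref{eq:astar}, this completes the proof.
\end{proof}

\section{Asymptotics of the powers} \label{sec:powers}

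\subsection{The singularity at $R_*$ when $\rho_*>\rho_{12}$}

\begin{lemma} \label{le:min}
Suppose that $\rho_1>\rho_{12}$. Let $r=1/\rho_1$, and let $\sigma_1$ minimize $\lambda_1$. Then $\sigma_1\in J_1(r)$ and $\spr W_1(r,e^{\sigma_1})=1$.
\end{lemma}

\begin{proof}
Write $G(\theta)=G_1(r,e^\theta)$, $W(\theta)=W_1(r,e^\theta)$ and $w(\theta)=\spr W(\theta)$. By Lemma \ref{le:G}, the closure of $J_1$ contains $\sigma_1$, and the entries of $G$ and $W$ are finite, continuous and convex on it. Monotone convergence in $r$ gives $w(\sigma_1)\le1$. Since $\Gamma_1(r)=\emptyset$, we have $w\ge1$ on $J_1$. It remains to show that $\sigma_1$ is not an end point. We treat $\sigma_1=\sup J_1$; the other end is symmetric.

In that case, there is $\ba=(\sigma_1,a_2)$ with $r\chi(\ba)=1$ and $\partial_2\chi(\ba)=0<\partial_1\chi(\ba)$. By \eqref{eq:Gv}, $\spr G(\sigma_1)=e^{a_2}$. For every $b>0$, the point $\ba-\eps(1,b)$ lies in $\Gamma_{12}$ for small $\eps$, and so $\spr G(\sigma_1-\eps)\le e^{a_2-b\eps}$. If all entries of $G$ had finite left derivatives at $\sigma_1$, we would have $G(\sigma_1-\eps)\ge(1-C\eps)G(\sigma_1)$, which is impossible for $b>C$. So some $[G]_{j,j'}$ has left derivative $+\infty$.

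By irreducibility, $T^{\{1\}}$ has a path that leaves axis 1 and reaches height $1$ in phase $j$ without returning. Append to it the paths counted by $[G]_{j,j'}$. This shows that an entry of $W$ has left derivative $+\infty$ at $\sigma_1$. By convexity, no entry has left derivative $-\infty$. Let $\bl$ be a left Perron--Frobenius vector of $W(\sigma_1)$, and $\bv_\eps$ the normalized right one of $W(\sigma_1-\eps)$. Since $\bv_\eps$ has a positive limit,
\[
\bigl(w(\sigma_1)-w(\sigma_1-\eps)\bigr)\,\bl\bv_\eps=\bl\bigl(W(\sigma_1)-W(\sigma_1-\eps)\bigr)\bv_\eps>0
\]
for small $\eps$. Then $w(\sigma_1-\eps)<1$, a contradiction.
\end{proof}

\begin{proposition} \label{pr:branch}
Suppose that $\rho_*>\rho_{12}$, and put $z=R_*(1-s^2)$. For some $\delta,\delta'>0$, $\Phi$ extends from $s=1$ to a finitely meromorphic function on
\[
Z=\{|s|<\delta\}\cup\{\mathrm{Re}\,s>0,\ |1-s^2|<1+\delta'\}.
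\]
At least one entry is not an even function of $s$ near $0$.
\end{proposition}

\begin{proof}
We may assume that $\rho_*=\rho_1$. Let $\sigma_i$ minimize $\lambda_i$. By Lemmas \ref{le:G} and \ref{le:min}, $\sigma_i\in J_i(R_*)$. Choose $t_2\ne\sigma_2$ with $(\sigma_1,t_2)\in\Gamma_{12}(R_*)$. The assertion is invariant under transposition, so by duality we may assume that $t_2<\sigma_2$. Choose $\eps>0$ and $r>R_*$ such that $(\sigma_1\pm\eps,t_2)\in\Gamma_{12}(r)$ and $\sigma_2\in J_2(r)$. Put $\bt=(\sigma_1-\eps,t_2)$.

We continue the functions \eqref{eq:di}, which are defined for $|z|<R_*$. If $\rho_2<\rho_*$, then $d_2$ is holomorphic in a larger disk. Otherwise it is treated like $d_1$. By Lemma \ref{le:zero}, $d_1$ extends across every point of the circle $|z|=R_*$ except $R_*$. At $(z,\theta)=(R_*,\sigma_1)$, the function $\varphi(z,e^\theta)$ has the value $1$ and a minimum in $\theta$. There, $\partial_\theta^2\varphi>0$ and $\partial_z\varphi>0$.

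Hence, for small $\eps$ and then small $\delta$, the function $\det M_1$ has exactly two zeros in $|\log|\zeta|-\sigma_1|\le\eps$ when $|s|<\delta$. They lie in the interior of this annulus and have the form $\omega(s)$ and $\omega(-s)$, where $\omega$ is holomorphic and injective, $\omega(0)=e^{\sigma_1}$ and $\omega'(0)>0$. For $\mathrm{Re}\,s>0$ and $|z|<R_*$, we have $|\omega(s)|>e^{\sigma_1}>|\omega(-s)|$. Indeed, this holds for real $s$, and no zero lies on the circle. Write
\[
\det M_1=\bigl(1-\zeta/\omega(s)\bigr)\bigl(1-\omega(-s)/\zeta\bigr)\,\psi(s,\zeta).
\]
Then $(1-\zeta/\omega(s))[\psi]_{\sigma_1}$ continues $d_1$ to $|s|<\delta$. By compactness, $d_1$ and $d_2$ extend to $Z$ for small $\delta$ and $\delta'$. They satisfy (a) and (b), with $\tau_1=\sigma_1+\eps$. Proposition \ref{pr:fred} gives the first assertion.

On $|\log|\zeta|-\sigma_1|\le\eps$, we have $\spr G_1<e^{t_2}$. So $d_1^{(n)}$ has no zero there for $n\ge1$. By \eqref{eq:fred}, for small $s\ne0$, the only possible singularity of $f_1$ in $|\zeta|\le e^{\sigma_1+\eps}$ is $\omega(s)$. Suppose that all entries of $\Phi$ are even in $s$. Since $\omega(s)\ne\omega(-s)$, the function $f_1$ then has no singularity in this disk. By Lemma \ref{le:axes}, all rows of $\Phi(z)$ belong to $\ell^1((\sigma_1+\eps,t_2))$ for real $z$ slightly below $R_*$. But $\bar\theta_1(z)=\log\omega(s)<\sigma_1+\eps$, which contradicts Theorem \ref{th:domain}.
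\end{proof}

\subsection{The singularity at $R_*$ when $\rho_*=\rho_{12}$}

\begin{proposition} \label{pr:interior}
If $\rho_*=\rho_{12}$, some entry of $\Phi$ has no meromorphic extension to a neighborhood of $R_*$.
\end{proposition}

\begin{proof}
The function $\chi$ is analytic and convex and tends to infinity, so it has a unique minimizer $\ba$. By Lemma \ref{le:G} (ii), $\lambda_i(a_i)=\rho_*$ for both $i$. Conjugate $R_*T$ by $h_{\ba}$. We may then assume that $R_*=1$, $\ba=\bzero$, and $T^{\{1,2\}}$ is stochastic and recurrent. The matrices $G_i=G_i(1,1)$ are stochastic, and $W_i=W_i(1,1)$ satisfies $\spr W_i\le1$ by monotone convergence. We show that the series $\KPhi(1)$ converges for some finite $K$.

\emph{Step 1: an almost superharmonic function.} Suppose that $G_1\bv=w\bv$ with $|w|=1$ and $\bv\ne\bzero$. By \eqref{eq:quad}, $w^{x_2}[\bv]_j$ is a bounded harmonic function of $T^{\{1,2\}}$, so it is constant. Therefore $G_1^l$ converges geometrically to a matrix with equal rows. Choose $\bv_i>\bzero$ with $W_i\bv_i\le\bv_i$ and $G_i^l\bv_i\to\bone$, and put
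\[
V(\bx,j)=[G_1^{x_2}\bv_1+G_2^{x_1}\bv_2]_j-1 .
\]
Outside a finite set, $V$ lies between two positive constants, and $TV\le(1+D)V$. Here $D(x)=0$ in the interior and $D(x)=Ce^{-\eps|\bx|}$ on the axes, for some $\eps>0$. For large $L_0$,
\[
Q(x,y)=\frac{T(x,y)V(y)}{(1+D(x))V(x)},\qquad |\bx|,|\by|\ge L_0,
\]
defines a Markov chain with killing. Let $N(y)=\sum_nQ^n(y,y)$.

\emph{Step 2: $N(y)\le Ce^{\eps|\by|/2}$.} By recurrence, there is $m$ such that $T^{\{1,2\}}$ passes from any state to any given state in an adjacent level, within $m$ steps, with probability at least $e^{-\eps/4}$. Take $L_0>2m+2$. From $y$, a connecting path of bounded length leads to a level whose coordinates both exceed $m$. From there, at most $|\by|+C$ such passages lead to level $(m+1,m+1)$ without touching the axes. Stop these paths when they first enter $\{|\bx|<L_0\}$. Since $V$ is bounded above and below along them, the chain $Q$ is killed within $n=C(1+|\by|)$ steps with probability at least $C^{-1}e^{-\eps|\by|/4}$. By decomposition at the last visit to $y$, this probability is at most $n/N(y)$. The bound follows.

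\emph{Step 3: conclusion.} Choose a finite $K\supset\{|\bx|<L_0\}$ with $\sum_{y\notin K}N(y)D(y)\le1/2$. Restrict all matrices to $\mathbb{S}\setminus K$, regard $D$ as a diagonal matrix, and put $S=\sum_nQ^n$. Then $S(x,y)\le N(y)$, so the row sums of $SDQ$ are at most $1/2$. Hence
\[
\sum_n(Q+DQ)^n=\sum_k(SDQ)^kS
\]
is finite. Since $Q+DQ$ is conjugate to $\KT$, the series $\KPhi(1)$ converges.

A distant state $y$ communicates outside $K$ with arbitrarily large boxes in the interior. So the series $\KPhi(z)(y,y)$ has radius of convergence exactly $1$. By Pringsheim's theorem, $z=1$ is a singular point. It is not a pole, because the series converges there. By \eqref{eq:taboo}, $\KPhi(z)(y,y)$ is a rational function of finitely many entries of $\Phi$. One of them cannot be meromorphic at $1$.
\end{proof}

\subsection{Radii of meromorphy and expansions}

\begin{theorem} \label{th:main}
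Let $T$ satisfy Assumption \ref{as:irr}, and let $\btheta\in\mathbb{R}^2$.

(i) The largest disk about $0$ in which all entries of $\Phi$ are meromorphic has radius $R_*$. The largest disk about $0$ in which all rows are meromorphic with values in $\ell^1(\btheta)$ has radius $1/\rho(\btheta)$.

(ii) Let $r<1/\rho(\btheta)$, and let $z_1,\dots,z_m$ be the poles of $\Phi$ in $|z|\le r$. There are polynomials $Q_k(n)$, whose coefficients are matrices of finite rank, such that for every $x$,
\[
\Bigl\|\delta_x\Bigl(T^n-\sum_{k=1}^mz_k^{-n}Q_k(n)\Bigr)\Bigr\|_{\btheta}=O(r^{-n}).
\]

(iii) Suppose that $\rho_*>\rho_{12}$. Then there are finitely many points $z_1,\dots,z_m$ in $|z|\le R_*$ and an integer $l_0$ such that, for all $x,y$ and every integer $L>l_0$,
\[
T^n(x,y)=\sum_{k=1}^mq_k(n;x,y)z_k^{-n}+\rho_*^{\,n}\Bigl(\sum_{l=l_0}^{L-1}c_l(x,y)\,n^{-l-1/2}+O(n^{-L-1/2})\Bigr),
\]
where the $q_k$ are polynomials in $n$. At least one coefficient $c_l(x,y)$ is nonzero. If the entries of $\Phi$ stay bounded as $z\uparrow R_*$, we can take $l_0=1$.
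\end{theorem}

\begin{proof}
(i) The first assertion follows from Theorem \ref{th:cont} and Propositions \ref{pr:branch} and \ref{pr:interior}. So does the second when $\rho(\btheta)=\rho_*$. Let $\rho(\btheta)>\rho_*$, and suppose that the rows are meromorphic in a larger disk. Then we can choose $r\in(1/\rho(\btheta),R_*)$, outside the exceptional set of Theorem \ref{th:domain}, such that all rows of $\Phi(r)$ are in $\ell^1(\btheta)$. Thus $\btheta$ lies in the closure of $\calE(r)=\calD(r)$. Since $\rho$ is continuous, \eqref{eq:D} gives $r\rho(\btheta)\le1$, a contradiction.

(ii) Apply the residue theorem to $z^{-n-1}\delta_x\Phi(z)$ on a circle of radius slightly larger than $r$.

(iii) The closed disk $|z|\le R_*$ corresponds to a compact subset of the domain $Z$ in Proposition \ref{pr:branch}. So it contains finitely many poles. Apart from them, the entries are holomorphic in a larger disk slit along $[R_*,\infty)$. At $R_*$, they have convergent Laurent expansions in $s=(1-z/R_*)^{1/2}$. The transfer theorem \cite[Chapter VI]{FS09} allows us to translate such an expansion term by term. The even powers of $s$ contribute a polynomial in $n$ times $R_*^{-n}$. The power $s^{2l-1}$ contributes $R_*^{-n}n^{-l-1/2}$ times an asymptotic series in $1/n$ with a nonzero constant term. By Proposition \ref{pr:branch}, some odd power occurs.
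\end{proof}

\section{Convergence to stationarity} \label{sec:rate}

\subsection{Exact rates and the essential spectral radius}

\begin{theorem} \label{th:rate}
Let $P$ be the transition matrix of an ergodic 2d-QBD process satisfying Assumption \ref{as:irr}. Then $\gamma=\max\{\rho_*,\lambda_*\}$ and $\gamma_{\rm TV}=\max\{\rho(\bzero),\lambda_*\}$.
\end{theorem}

\begin{proof}
Consider $\sum_nz^n(P^n-\bone\pi)=\Phi(z)-\bone\pi/(1-z)$. By the Cauchy--Hadamard formula, $1/\gamma$ is the radius of the largest disk in which all its entries are holomorphic. Likewise, $1/\gamma_{\rm TV}$ is the radius of the largest disk in which all its rows are holomorphic in $\ell^1(\bzero)$. If $R_*>1$, the subtraction removes the pole at $z=1$, because $P^n\to\bone\pi$. It changes no other singularity. A meromorphic row is holomorphic wherever all its entries are. The result now follows from Theorem \ref{th:main} (i).
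\end{proof}

\begin{proposition} \label{pr:ess}
Every $T$ satisfying Assumption \ref{as:irr} has $\ress=\rho_c$.
\end{proposition}

\begin{proof}
Lemmas \ref{le:geom} (iii) and \ref{le:drift} give $\ress\le\rho_c$. By \eqref{eq:taboo}, $\Phi$ is meromorphic for $|z|<1/\ress$, so Theorem \ref{th:main} gives $\ress\ge\rho_*$. By symmetry, it remains to show that $r<R_*$ and $r\rho_{1\to2}>1$ imply $r\ress\ge1$.

For such $r$, we have $a_2<\underline\theta_2$ on the compact set $\{r\chi\le1,\ a_1\le\bar\theta_1\}$. Thus, for $\bc=(\eps,1)$ with small $\eps$,
\[
\sup\{\langle\bc,\ba\rangle;\ \ba\in\Gamma_{12},\ a_1<\bar\theta_1\}<\inf\{\langle\bc,\bb\rangle;\ \bb\in\Gamma_{12},\ b_2>\underline\theta_2\}.
\]
Apply Lemma \ref{le:lower} to $T$ and axis 1, and to $T^\top$ and axis 2. For every finite $K$, concatenation at a distant $y_n$ gives $x$ and $k\ge1$ with $r^k\,\KT^k(x,x)>1$. Hence $r\ress\ge1$.
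\end{proof}

\subsection{Walks that converge faster than the essential spectral radius}

Take a single phase, and fix $q\in[3/5,1)$. Let $P_0$ be the following walk. From the origin, it moves by $(1,0)$. Elsewhere on axis 1, it moves by $(1,0)$ with probability $q$ and by $(-1,1)$ with probability $\bar q=1-q$. It moves by $(-1,1)$ in the interior and by $(0,-1)$ on the rest of axis 2. Put $\bar P=(I+P_0)/2$.

Let $\mathcal{U}_\eps$ be the set of stochastic matrices of the form \eqref{eq:T} in which every permitted step has positive probability and every entry differs from that of $\bar P$ by less than $\eps$. This is a nonempty open set of reflecting random walks, and all of them satisfy Assumption \ref{as:irr}.

\begin{theorem} \label{th:example}
For small $\eps$, every $P\in\mathcal{U}_\eps$ is ergodic and satisfies
\[
\gamma\le\frac{\sqrt3}2<\gamma_{\rm TV}=\rho(\bzero)<\ress .
\]
As $\eps\to0$, uniformly on $\mathcal{U}_\eps$, we have $\gamma_{\rm TV}\to(1+q^{1/2})/2$ and $\ress\to(1+q^{1/3})/2$.
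\end{theorem}

\begin{proof}
The function $2x_1+x_2+(3/\bar q)1_{\{x_2=0\}}$ has bounded increments. Its drift under $P_0$ is at most $-1$ outside a finite set. Foster's criterion gives ergodicity for small $\eps$.

\emph{Step 1: the radii.} Let $E$ be the matrix of the form \eqref{eq:T} that gives weight $1$ to every permitted step. Then $(1-C\eps)\bar P\le P\le\bar P+\eps E$. Put
\[
\chi^0(\btheta)=\frac{1+e^{\theta_2-\theta_1}}2,\qquad \lambda_1^0(\theta)=\frac{1+qe^\theta}2,\qquad \lambda_2^0(\theta)=\frac{1+e^{-\theta}}2 .
\]
For $\bar P$, the function $\lambda_i^0(\theta)$ is the $(0,0)$ entry of $\bar A^{\{i\}}_*(e^\theta)$. So $\chi\ge(1-C\eps)\chi^0$ and $\lambda_i\ge(1-C\eps)\lambda_i^0$ everywhere. For $\bar P$ and $r<2$, we also have $J_i(r)=\mathbb{R}$ and $W_i(r,e^\theta)=r\lambda_i^0(\theta)$. By Lemma \ref{le:G} and dominated convergence, the functions of $\bar P+\eps E$ converge pointwise to $\chi^0$ and $\lambda_i^0$. Hence the minima in \eqref{eq:rhostar}, \eqref{eq:rhotheta} and \eqref{eq:rhoc} converge to the corresponding infima for these functions.

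The term $i=1$ of $\rho(\bzero)$ leads to the infimum of $\max\{e^{a_2-a_1},qe^\sigma\}$, which is $q^{1/2}$. The number $\rho_{1\to2}$ leads to the infimum of $\max\{qe^{\sigma_1},e^{a_2-a_1},e^{-\sigma_2}\}$, which is $q^{1/3}$. In each case, the constraints make the product of the terms at least $q$, and equal terms with product $q$ are feasible. The other infima of this kind are $0$. Therefore
\[
\rho_*\to\frac12,\qquad \rho(\bzero)\to\frac{1+q^{1/2}}2>\frac{\sqrt3}2,\qquad \rho_c\to\frac{1+q^{1/3}}2 .
\]
By Theorem \ref{th:rate} and Proposition \ref{pr:ess}, it remains to show that $z=1$ is the only pole in $|z|\le2/\sqrt3$.

\emph{Step 2: the Fredholm equation for $\bar P$.} Let $r=3/2$. By Step 1, we can fix $\eps_0$ such that $\bar T=\bar P+\eps_0E$ has $R_*>r$ and $\Gamma(r)\ne\emptyset$. Choose $\bt$, $\bsigma$, $\bt'$ and $N$ for $\bar T$ as in Section \ref{sec:cont}. Once they are chosen, the construction uses only upper bounds on $G_i$ and $W_i$. So it applies to every $T$ of the form \eqref{eq:T} with $O\le T\le\bar T$. By dominated convergence and \eqref{eq:m1}, $\calK(z)$ is norm continuous in the entries of $T$, locally uniformly in $\Delta_r$.

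For $T=\bar P$, put $u=z/(2-z)$. Then
\begin{align*}
&G_1=0,\qquad M_1=(1-z/2)(1-qu\zeta),\qquad p_1=1-qu\zeta,\\
&G_2=u\zeta,\qquad M_2=(1-z/2)(1-u/\zeta),\qquad p_2=1-qu^2\zeta,\\
&(B_1^0,\ B_1,\ B_2^0,\ B_2)=\tfrac z2\bigl(\bar q\zeta,\ 1,\ u\zeta-1/\zeta,\ q\zeta(u^2\zeta-1)\bigr).
\end{align*}
Let $\mathcal{L}F=(X,Y)$ consist of the first two Taylor coefficients of $F/p_2$. We obtain $\calK_1F=u(Y+\bar qX\zeta)$ and
\begin{align*}
&\calK_2\calK_1F=\frac{H(\zeta)-H(u)}{\zeta-u},\\
&H(\zeta)=u^2Y(u\zeta^2-1)(1-qu^2\zeta)+qu^2(\bar qX+quY)\zeta^2(u^2\zeta-1).
\end{align*}
Thus $\calK_2\calK_1=\mathcal{V}\mathcal{L}$ for a linear map $\mathcal{V}$ defined on $\mathbb{C}^2$. The $2\times2$ matrix $\mathcal{L}\mathcal{V}$ has trace $\bar qu^3+q(1+q\bar q)u^6-q^2\bar qu^9$ and determinant $q^2\bar qu^6(1-u^3)$. Hence
\[
\det(I-\mathcal{L}\mathcal{V})=(1-u^3)(1+qu^3).
\]
This function has a simple zero at $z=1$. Since $1/z=(1+1/u)/2$, its other zeros satisfy
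\[
1/|z|\le\tfrac12\sqrt{1+q^{1/3}+q^{2/3}}<\sqrt3/2 .
\]

\emph{Step 3: perturbation.} For $P\in\mathcal{U}_\eps$, write $\calK_2\calK_1=\mathcal{V}\mathcal{L}+\mathcal{N}$, where $\|\mathcal{N}(z)\|\to0$ locally uniformly as $\eps\to0$. The operator $I-\calK$ is invertible if and only if $I-\calK_2\calK_1$ is, that is, if and only if
\[
\det\bigl(I-\mathcal{L}(I-\mathcal{N})^{-1}\mathcal{V}\bigr)\ne0 .
\]
By Rouch\'e's theorem, this determinant has exactly one zero in $|z|\le2/\sqrt3$ for small $\eps$. By \eqref{eq:fred}, every pole of $\Phi$ in this disk is a zero of the determinant. Since $P$ is ergodic, $z=1$ is a pole, and so there is no other.
\end{proof}

\section{Concluding remark} \label{sec:conclusion}

The blocks $A^\emptyset_{i_1,i_2}$ are arbitrary in Theorem \ref{th:main}. Taking them to be zero gives the same continuation for the occupation and hitting measures of \cite{Ozawa25} attached to $zT$. In particular, the generating function of the busy period of a 2d-QBD process is meromorphic for $|z|<R_*$.

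Two questions are not settled here. When $\rho_*=\rho_{12}$, we obtained the exponential rates but not the power of $n$ that accompanies $\rho_*^{\,n}$. We also make no claim in three dimensions. Our multipliers are finite products because, in the plane, a pole passed back and forth between the axes leaves the relevant disks after finitely many steps. With three axes, the boundary functions involve two variables, and a different construction would be needed.

\end{document}
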